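# Hoeffding and Shepp–Olkin Theorems for Sample Block Correlation Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sample block correlation matrix is used to test the independence of $k$ sub-vectors with unknown covariances. Bao, Hu, Xu and Zhang identified its limiting spectrum through the free Poisson binomial distribution, whose parameters are the block sizes divided by the sample size. We ask how the spectrum changes when the same number of variables is divided more evenly. For Gaussian data and all dimensions, we prove that it increases in the convex order. For a class of statistics containing the smallest root, we obtain stochastic ordering and unbiasedness. In the limit, the spectral tails are ordered at distance $3$ or more from the mean, and $3$ is optimal. We then study the free version of the Shepp–Olkin conjecture on the concavity of entropy. If the variance is at least $9$, concavity holds simultaneously for Voiculescu's entropy, Shannon's entropy and a large class of other functionals, and $9$ is optimal for this class. Without a variance condition the free conjecture is false: Voiculescu's entropy is not even Schur-concave.

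## 1. Introduction and main results

### 1.1. Main problem and matrix model

Let $\mathbf x=(\mathbf x_1',\dots,\mathbf x_k')'$ be a centered random vector in $\mathbb R^p$ with positive definite covariance $\Sigma$ and block sizes $\mathbf p=(p_1,\dots,p_k)$. Let $\mathbf H_0$ be the hypothesis that the blocks are independent. From $N$ independent observations, form the $p\times N$ data matrix $X$ with block rows $X_t$. We assume $0\le p_t\le N$. Empty blocks are allowed, so that partitions with different numbers of blocks can be compared.

**Definition 1.1** (Sample block correlation matrix). With $D=\mathrm{diag}(X_tX_t')_{t=1}^k$, set
$$\mathcal B=D^{-1/2}XX'D^{-1/2},\qquad H_{\mathbf p}=\sum_{t=1}^kP_t,\qquad P_t=X_t'(X_tX_t')^{-1}X_t .$$
These two matrices have the same nonzero eigenvalues.

Tests based on $\mathcal B$ go back to Wilks [22]. In high dimension, central limit theorems were obtained for $\log\det\mathcal B$ in [11], for $\operatorname{Tr}\mathcal B^2$ in [3], and for general linear spectral statistics in [4]. Each of these works follows one sequence of partitions. Our purpose is to compare different partitions.

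**Definition 1.2** (Majorization). For vectors with the same sum, $\mathbf q\prec\mathbf p$ means that, for every $j$, the $j$ largest entries of $\mathbf q$ have sum at most that of the $j$ largest entries of $\mathbf p$. Thus $\mathbf q$ is more even. A function $f$ is Schur-concave if $\mathbf q\prec\mathbf p$ implies $f(\mathbf p)\le f(\mathbf q)$.

The question is suggested by [4, Theorem 1.9]. Under $\mathbf H_0$, and for a broad class of populations, that theorem approximates the spectral distribution of $H_{\mathbf p}$ by
$$\mu_{\mathbf y}=\mathrm{Ber}(y_1)\boxplus\dots\boxplus\mathrm{Ber}(y_k),\qquad y_t=p_t/N,$$
called there the *free Poisson binomial distribution*. The classical Poisson binomial distribution has three well-known extremal properties; see [13, 20].

- Making the parameters more even increases it in the convex order. This goes back to Hoeffding [10].
- The same operation increases its tails at distance $2$ or more from the mean (Gleser [7]).
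- Its entropy is Schur-concave (Shepp and Olkin [17]). They conjectured that it is concave, and increasing on $[0,\frac12]^k$. Hillion and Johnson [8, 9] proved both conjectures.

In free probability, entropy is known to be monotone along normalized convolution powers [18, 19]. To our knowledge, the three properties above have not been studied for $\mu_{\mathbf y}$ or for $\mathcal B$.

### 1.2. Free additive convolution and entropy

For $\mathbf y\in[0,1]^k$, the measure $\mu_{\mathbf y}$ has mean $y=\sum_ty_t$ and variance $\sum_ty_t(1-y_t)$. Write
$$G(z)=G_{\mathbf y}(z)=\int\frac{\mu_{\mathbf y}(dx)}{z-x},\qquad F=1/G .$$
We use subordination in the following form; see [5] and [4, Proposition 1.5].

**Proposition 1.3.** There are analytic maps $\omega_t:\mathbb C^+\to\mathbb C^+$ with $\Im\omega_t(z)\ge\Im z$ such that
$$G(z)=\frac{y_t}{\omega_t(z)-1}+\frac{1-y_t}{\omega_t(z)}\quad\text{for all }t,\qquad \sum_t\omega_t(z)-(k-1)F(z)=z .$$

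Up to an additive constant, Voiculescu's entropy [21] of $\mu_{\mathbf y}$ is
$$\chi(\mathbf y)=\iint\log|x-x'|\,\mu_{\mathbf y}(dx)\mu_{\mathbf y}(dx').$$
Let $\mathcal C$ be the class of $C^2$ functions $\Phi:\mathbb C\to\mathbb R$ that vanish on $\mathbb R$ and are subharmonic in the lower half-plane. When $G$ is bounded, put
$$\mathcal E_\Phi(\mathbf y)=\int\Phi\big(G_{\mathbf y}(x+\mathrm i0)\big)\,dx .$$
The choice $\Phi(g)=\varphi(-\Im g/\pi)$ gives $\int\varphi(\rho_{\mathbf y})\,dx$, where $\rho_{\mathbf y}$ is the density of $\mu_{\mathbf y}$.

### 1.3. Main results

We begin with exact statements for finite samples.

**Assumption 1.4.** The vector $\mathbf x$ is Gaussian.

Under this assumption, subtracting the sample mean only replaces $N$ by $N-1$.

**Theorem 1.5** (Convex order). Suppose Assumption 1.4 and $\mathbf H_0$ hold, and $\mathbf q\prec\mathbf p$. For every convex function $\Psi$ on the real symmetric $N\times N$ matrices,
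$$\mathbb E\Psi(H_{\mathbf p})\le\mathbb E\Psi(H_{\mathbf q}).$$

There is no restriction on $k$ or $p/N$. One may take $\Psi$ to be any increasing convex function of the largest eigenvalue, or of $\operatorname{Tr}f(H)$ with $f$ convex.

**Corollary 1.6.** (i) In the setting of Theorem 1.5, every $f\in C^2(\mathbb R)$ satisfies
$$\big|\mathbb E\operatorname{Tr}f(H_{\mathbf q})-\mathbb E\operatorname{Tr}f(H_{\mathbf p})\big|\le\frac{\|f''\|_\infty}{2N}\sum_t(p_t^2-q_t^2),$$
with equality for $f(x)=x^2$.

(ii) If $\mathbf y'\prec\mathbf y$ and $f$ is convex, then
$$\int f\,d\mu_{\mathbf y}\le\int f\,d\mu_{\mathbf y'}\le\int f\,d\mathrm{MP}_y,$$
where $\mathrm{MP}_y$ is the free Poisson (Marchenko–Pastur) law of rate $y$.

For statistics governed by the lower part of the spectrum, the distributions themselves are ordered. Let $\mathbb P_{\mathbf p,\Sigma}$ refer to block sizes $\mathbf p$ and covariance $\Sigma$.

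**Theorem 1.7** (Stochastic order). Suppose Assumption 1.4 holds and $p\le N$. Let
$$T=\Psi\big(\lambda_1(\mathcal B)^{-1/2},\dots,\lambda_p(\mathcal B)^{-1/2}\big),$$
where $\Psi:[0,\infty)^p\to\mathbb R$ is symmetric, convex and nondecreasing. If $\mathbf q\prec\mathbf p$, then for all $x$ and $\Sigma$,
$$\mathbb P_{\mathbf p,I}(T>x)\le\mathbb P_{\mathbf q,I}(T>x)\le\mathbb P_{\mathbf q,\Sigma}(T>x).$$

**Remark 1.8.** Examples are $1/\lambda_{\min}(\mathcal B)$, which corresponds to the MINVAR criterion of [12], and $\operatorname{Tr}\mathcal B^{-s}$ for $s\ge\frac12$. By the first inequality, critical values for the ordinary sample correlation matrix are conservative for every partition. By the second, all these tests are unbiased. Unbiasedness is classical for Wilks' test [14] and, when $k=2$, for the tests in [2].

The convex order in Theorem 1.5 cannot always be strengthened in this way. For $N=2$, the matrix $H_{(2,1,0)}$ has eigenvalues $2$ and $1$, whereas $H_{(1,1,1)}$ is close to $\frac32I$ with positive probability.

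The remaining theorems concern $\mu_{\mathbf y}$, so they describe the limiting spectrum for all populations covered by [4].

**Theorem 1.9** (Tails). Let $\mathbf y'\prec\mathbf y$, and let $y_{\max},y_{\min}$ be the extreme entries of $\mathbf y$. Then
$$\mu_{\mathbf y}((x,\infty))\le\mu_{\mathbf y'}((x,\infty))\qquad\text{for }x\ge y+1+2\sqrt{y_{\max}},$$
$$\mu_{\mathbf y}((-\infty,x))\le\mu_{\mathbf y'}((-\infty,x))\qquad\text{for }x\le y-1-2\sqrt{1-y_{\min}}.$$
In particular, the tails are ordered at distance $3$ or more from the mean. No smaller constant works for all $k$.

Now consider the symmetric convex set
$$\mathcal V=\Big\{\mathbf y\in[0,1]^k:\sum_ty_t(1-y_t)\ge9\Big\}.$$

**Theorem 1.10** (Entropy). For $\mathbf y\in\mathcal V$, the function $G_{\mathbf y}$ is bounded. Moreover:

(i) On $\mathcal V$, the function $\chi$ is concave and $\mathcal E_\Phi$ is convex for every $\Phi\in\mathcal C$. Also $\int\varphi(\rho_{\mathbf y})\,dx$ is convex for every continuous convex $\varphi$ on $[0,\infty)$ with $\varphi(0)=0$.

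(ii) On $\mathcal V\cap[0,\frac12]^k$, both $\chi$ and $-\int\varphi(\rho_{\mathbf y})\,dx$ are nondecreasing in each coordinate.

(iii) If $9$ is replaced by any smaller number, the assertion about $\mathcal E_\Phi$ fails for some $k$ and $\Phi$.

Part (i) covers Shannon's entropy, the Tsallis entropies of every positive order, and the free Fisher information, which is a multiple of $\int\rho^3$. The classical theorem has no variance condition, and one might expect the same for $\chi$. This is not so.

**Theorem 1.11** (Failure of the free Shepp–Olkin conjecture). There exist $k$ and $\mathbf y'\prec\mathbf y$ in $[0,1]^k$ with
$$-\infty<\chi(\mathbf y')<\chi(\mathbf y).$$
Thus $\chi$ is neither Schur-concave nor concave on $[0,1]^k$.

**Remark 1.12.** Our counterexample has variance close to $\frac34$. We do not determine the smallest admissible variance for $\chi$ alone, or for Shannon's entropy alone.

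### 1.4. Proof strategy

The finite sample results rest on one coupling. Adding a variable to the smaller of two blocks gives larger canonical correlations than adding a reflected copy of it to the larger block. For Theorem 1.7 we also write $\mathcal B^{-1}$, up to conjugation, as $MM'$ with $M$ affine in a Gaussian matrix. The conditioning used for unbiasedness follows [2].

For the entropies, we count each solution of $G(z)=g$ with weight $\Im z$. Green's formula expresses the entropies through this counting function, a device of Littlewood–Paley and Stanton type familiar from composition operators [16]. On $\mathcal V$, the counting function is the positive part of the imaginary part of the inverse of $G$. Describing a free convolution through the set where this quantity is positive goes back to Biane [6]. The main observation here is that the quantity is convex in $\mathbf y$ at every point.

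For small variance, $G$ is no longer injective. For $\mathrm{Ber}(\frac12)\boxplus\mathrm{MP}_{1/2}$ it solves a cubic equation. We express the relevant variation of $\chi$ through the third root, and its sign then follows from the arithmetic–geometric mean inequality.

### 1.5. Notations and conventions

We write $\mathbb C^\pm$ for the open half-planes, $dA$ for area measure, and $a_+=\max(a,0)$. The symbol $\prec$ always means majorization. For $u\in[0,1]$ put $v=u(1-u)$ and $c=1-2u$, and write $v_t,c_t$ when $u=y_t$.

If $\mathbf q\prec\mathbf p$, then up to order $\mathbf q$ is obtained from $\mathbf p$ by finitely many transfers that bring two coordinates closer together. For integer vectors, transfers of one unit suffice [13].

### 1.6. Organization

Section 2 contains preliminaries. The finite sample results are proved in Section 3, and Theorems 1.9–1.11 in Sections 4–6. Proofs of auxiliary lemmas are in the Appendix.

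## 2. Preliminaries

Let $0<u<1$ and $F\in\mathbb C^+$. The equation
$$F=w+c-\frac vw \tag{2.1}$$
has two roots with product $-v$. Both lie in $\mathbb C^+$, because $\Im F=(1+v/|w|^2)\Im w$. We call them *large* and *small* according to their moduli. The *weight* of a root is
$$\theta=\frac{v}{v+|w|^2},\qquad\text{so that}\qquad\Im\frac vw=-\theta\,\Im F .$$
The two weights add up to $1$, and the large root has weight at most $\frac12$. For $u\in\{0,1\}$ there is only a large root, $w=F-c$, of weight $0$.

With $w_t=\omega_t-1+y_t$, Proposition 1.3 becomes
$$F=w_t+c_t-\frac{v_t}{w_t}\quad\text{for all }t,\qquad z=F+y+\sum_t\frac{v_t}{w_t}. \tag{2.2}$$
In particular,
$$\Im z=\Big(1-\sum_t\theta_t\Big)\Im F,\qquad\text{so}\qquad\sum_t\theta_t<1 . \tag{2.3}$$

**Lemma 2.1.** For each $z\in\mathbb C^+$, the system (2.2) has exactly one solution with $F,w_1,\dots,w_k\in\mathbb C^+$. It is smooth in $\mathbf y\in(0,1)^k$, and $w_t=z+O(1)$ on $\{\Im z\ge1\}$.

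**Lemma 2.2.** Either root of (2.1) satisfies
$$\theta\ge\frac v{(1+|F|)^2},\qquad\theta\ge\frac{\min(u,1-u)}{1+2|F|+2|F|^2}.$$

Define $R_u(g)=u+v/w$, where $w$ is the large root for $F=1/g$. The roots have equal moduli only if $|w|^2=v$. In that case $F=c+2\mathrm i\Im w$, so $|F|\le1$. Hence for $|g|<1$,
$$R_u(g)=\frac{g-1+\sqrt{1-2cg+g^2}}{2g},\qquad\partial_uR_u=\frac1{\sqrt{1-2cg+g^2}},\qquad\partial_u^2R_u=\frac{-2g}{(1-2cg+g^2)^{3/2}}, \tag{2.4}$$
where the square root equals $1$ at $g=0$. For $u$ near $0$, (2.4) also holds on any compact set avoiding $g=1$, with the square root close to $1-g$. For $u$ near $1$, it holds on any compact set avoiding $g=-1$, with the square root close to $1+g$.

For $\psi\ge0$, define the counting function
$$\mathcal N_\psi(g)=\sum_{z\in\mathbb C^+:\,G(z)=g}\psi(\Im z),\qquad g\in\mathbb C^- .$$
We use the convex nondecreasing functions $\psi_*(a)=a_+$ and $\psi_\tau(a)=\int_0^\tau(a-\eta)_+\,d\eta$.

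**Lemma 2.3.** Suppose $G_{\mathbf y}$ is bounded. For $\Phi\in\mathcal C$ there is a constant $C_\Phi$, independent of $\mathbf y$, such that
$$\mathcal E_\Phi(\mathbf y)=C_\Phi+\int_{\mathbb C^-}\mathcal N_{\psi_*}\,\Delta\Phi\,dA. \tag{2.5}$$
Furthermore,
$$\chi(\mathbf y)=\lim_{\tau\to\infty}\Big[\log2\tau-\frac4\pi\int_{\mathbb C^-}\mathcal N_{\psi_\tau}\,dA\Big]. \tag{2.6}$$

These three lemmas are proved in Appendix A.

## 3. Finite sample comparison: proofs of Theorems 1.5 and 1.7

Under Assumption 1.4 and $\mathbf H_0$, the row spaces of the $X_t$ are independent and uniformly distributed. It suffices to treat a transfer $(a+1,b)\to(a,b+1)$ with $0\le b<a<N$.

**Lemma 3.1.** Let $\gamma_1\ge\dots\ge\gamma_b$ be the cosines of the principal angles between independent uniform subspaces of dimensions $(a+1,b)$, and set $\gamma_{b+1}=0$. Let $\tilde\gamma_1\ge\dots\ge\tilde\gamma_{b+1}$ be those for dimensions $(a,b+1)$. There is a coupling with $\gamma_i\le\tilde\gamma_i$ for all $i$.

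*Proof.* Take independent uniform subspaces $V_1,V_2$ of dimensions $a,b$. Choose orthonormal bases $(e_i)$, $(f_j)$ with $\langle e_i,f_j\rangle=0$ for $i\ne j$. Put
$$V_0=\mathrm{span}(e_1,\dots,e_b),\qquad E=\mathrm{span}(e_{b+1},\dots,e_a).$$
The nonzero vectors $e_i-f_i$ are mutually orthogonal. The product $O$ of the corresponding reflections is an involution that exchanges $V_0$ and $V_2$ and fixes $E$.

Let $\xi$ be an independent standard Gaussian vector. The pairs $(V_1+\mathbb R\xi,V_2)$ and $(V_1,V_2+\mathbb RO\xi)$ have the required laws. With $L=V_0+\mathbb R\xi$, the first pair is $(L+E,V_2)$, and $O$ maps the second to $(V_2\oplus E,L)$.

We have $E\perp V_2$, and $L\cap E=\{0\}$ almost surely. So $\gamma_i^2$ and $\tilde\gamma_i^2$ are, respectively, the min–max values over $\ell\in L$ of
$$\frac{|P_{V_2}\ell|^2}{|\ell|^2-|P_E\ell|^2}\qquad\text{and}\qquad\frac{|P_{V_2}\ell|^2+|P_E\ell|^2}{|\ell|^2}.$$
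The first quotient is at most $1$, and therefore at most the second. ∎

The block correlation matrix of the two blocks has eigenvalues $1\pm\gamma_i$ for $i\le b+1$, together with $a-b-1$ ones.

*Proof of Theorem 1.5.* Let $A$ and $\tilde A$ be the sums of the two projections before and after the transfer. Adding or deleting equally many zeros preserves majorization. So under the coupling, the spectrum of $\tilde A$ majorizes that of $A$.

Let $B$ be the sum of the other projections, and let $O$ be an independent Haar orthogonal matrix. The function $\bar\Psi(M)=\mathbb E\Psi(OMO'+B)$ is convex and invariant under conjugation. It is thus a symmetric convex function of the eigenvalues, and $\bar\Psi(A)\le\bar\Psi(\tilde A)$. The laws of $A$ and $\tilde A$ are invariant under conjugation, so taking expectations gives the result. ∎

*Proof of Corollary 1.6.* Apply Theorem 1.5 to the traces of the convex functions $\frac12\|f''\|_\infty x^2\pm f(x)$, and use
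$$\mathbb E\operatorname{Tr}H_{\mathbf p}^2=p+\frac{p^2-\sum_tp_t^2}N.$$
This proves (i).

For the first inequality of (ii), approximate a single transfer by integer transfers and let $N\to\infty$. Independent uniform projections are asymptotically free, which gives the claim. For the second inequality, pad $\mathbf y'$ with zeros, compare it with $(y/n,\dots,y/n)$, and apply the free Poisson limit theorem. ∎

*Proof of Theorem 1.7.* Divide the blocks into an upper group with $r$ rows and a lower group. After a rotation of $\mathbb R^N$ depending only on the upper group, their data matrices are $(C_1,0)$ and $(Z,Z^\perp)$, with $C_1$ square. Since $p\le N$, the matrix $W=(Z^\perp Z^{\perp\prime})^{1/2}$ is invertible, and
$$XX'=CC',\qquad C=\begin{pmatrix}C_1&0\\Z&W\end{pmatrix}.$$

Let $D_1$ be the upper part of $D$ and put $A=C_1^{-1}D_1^{1/2}$. Let $\Lambda(Z)$ be the rectangular block-diagonal matrix whose diagonal blocks are the block rows of $(Z,W)$. The eigenvalues of $\mathcal B^{-1}$ are those of $C^{-1}D(C^{-1})'$. Hence the numbers $\lambda_i(\mathcal B)^{-1/2}$ are the singular values of
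$$M(A,Z)=\begin{pmatrix}A&0\\-W^{-1}ZA&W^{-1}\Lambda(Z)\end{pmatrix}.$$
Likewise, the singular values of $A$ are the corresponding numbers for the upper group alone.

By Ky Fan's inequalities, $T$ is a convex function of $M$. It is nondecreasing in $AA'$, because $MM'$ is. It is also unchanged under
$$(A,Z)\mapsto(O_1AO_2,\;ZO_1'),\qquad O_1,O_2\text{ orthogonal}. \tag{3.1}$$

We use Prékopa's theorem [15] that marginals of log-concave functions are log-concave. It implies the following.

(P) If $\mathcal K\subset\mathbb R\times\mathbb R^n$ is closed, convex and symmetric about the origin, then any centered Gaussian measure of the section $\{\zeta:(\beta,\zeta)\in\mathcal K\}$ is maximal at $\beta=0$.

This contains Anderson's inequality [1] for translates of a symmetric convex set.

*The first inequality.* Let the upper group consist of the two blocks in the transfer. Then $Z$ is standard Gaussian, and $A,Z,W$ are independent. The function $\Gamma(A)=\mathbb P(T\le x\mid A)$ is the same for both partitions. It depends only on the singular values of $A$ and is nonincreasing in each of them. By Lemma 3.1, it suffices to show that $\Gamma$ does not increase when one pair
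$$(s_1,s_2)=\big((1-\gamma)^{-1/2},(1+\gamma)^{-1/2}\big)$$
is replaced by the pair $(\tilde s_1,\tilde s_2)$ belonging to some $\tilde\gamma\ge\gamma$.

First raise $s_1$ to $s_*=\tilde s_1\tilde s_2/s_2$, which lies in $[s_1,\tilde s_1]$. Next take $A$ block-diagonal with first block
$$\begin{pmatrix}s_*&0\\\beta&s_2\end{pmatrix}.$$
For some $\beta\ge0$, this block has singular values $(\tilde s_1,\tilde s_2)$.

Fix $W$ and all columns of $Z$ except the first column $\zeta$. Then $M$ is jointly affine in $(\beta,\zeta)$. By (3.1) with $O_1=O_2=\mathrm{diag}(-1,1,\dots,1)$, the statistic $T$ is even in $(\beta,\zeta)$. So (P) shows that $\Gamma$ is maximal at $\beta=0$, as required.

*The second inequality.* Let the lower group be a single block, with population regression matrix $\Theta$ on the other blocks. Given the upper group, $Z$ is Gaussian with mean $\Theta C_1$ and is independent of $W$. The statistic $T$ is convex in $Z$, and it is even in $Z$ by (3.1). By Anderson's inequality, replacing $\Theta$ by $0$ and keeping the residual covariance cannot decrease $\mathbb P(T\le x)$.

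Doing this for each block in turn makes the covariance block-diagonal. The spectrum of $\mathcal B$ then has the same law as for $\Sigma=I$. ∎

## 4. Spectral tails: proof of Theorem 1.9

The measure $\mu_{\mathbf 1-\mathbf y}$ is a reflection of $\mu_{\mathbf y}$, so it suffices to treat upper tails. For $z\in\mathbb C^+$ let
$$U(z)=\int\log(z-x)\,\mu_{\mathbf y}(dx).$$
Suppose first that $\mathbf y\in(0,1)^k$, and consider
$$\sum_t\big[y_t\log(\omega_t-1)+(1-y_t)\log\omega_t\big]-(k-1)\log F .$$
By Proposition 1.3, its total differential is $G\,dz+\sum_t\log\frac{\omega_t-1}{\omega_t}\,dy_t$. It equals $\log z+o(1)$ as $z\to\mathrm i\infty$, so it is $U$. Therefore
$$\partial_{y_t}\Im U=\arg\frac{w_t-y_t}{w_t+1-y_t}. \tag{4.1}$$
Differentiating (2.1) at fixed $F$ gives
$$\partial_u\arg\frac{w-u}{w+1-u}=\Im\frac1{w^2+v}. \tag{4.2}$$

Let $Q=\{z\in\mathbb C^+:\Re z\ge y+1+2\sqrt{y_{\max}}\}$. We claim that $\Re F>1$ on $Q$. Put $s_t=w_t+v_t/w_t$. Then
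$$\Re(v_t/w_t)=\theta_t\Re s_t,\qquad s_t^2=(F-c_t)^2+4v_t,$$
and so
$$(\Re s_t)^2=\tfrac12\big(|s_t^2|+\Re (s_t^2)\big)\le(\Re F-c_t)^2+4v_t .$$
The function $a\mapsto a+\sqrt{(a-c_t)^2+4v_t}$ is increasing, and equals $1+2\sqrt{y_t}$ at $a=1$. If $\Re F\le1$, then (2.2) and (2.3) give
$$\Re z-y=\Re F+\sum_t\theta_t\Re s_t<1+2\sqrt{y_{\max}}.$$
This proves the claim.

When $\Re F>1$, no root of (2.1) is purely imaginary, and exactly one root $w(u)$ has positive real part. The set $Q$ is connected, and $w_t=z+O(1)$ for $\Im z\ge1$. Hence $w_t=w(y_t)$ throughout $Q$.

For this root, (4.2) is negative. By (4.1), $y_s>y_t$ then implies $\partial_{y_s}\Im U<\partial_{y_t}\Im U$. Transfers preserve $y$ and do not increase $y_{\max}$, so
$$\Im U_{\mathbf y}(z)\le\Im U_{\mathbf y'}(z),\qquad z\in Q .$$
For parameters on the boundary of the cube, shrink both vectors towards $(y/k,\dots,y/k)$ and use continuity.

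As $\eta\downarrow0$,
$$\pi^{-1}\Im U(x+\mathrm i\eta)\to\mu_{\mathbf y}((x,\infty))+\tfrac12\mu_{\mathbf y}(\{x\}).$$
This proves the inequality away from atoms, and right-continuity in $x$ gives it at the remaining points.

*Optimality.* Fix $d\in[0,3)$. Take two small parameters $y_1,y_2$ and $n$ copies of $1-16/n$, and use large roots in (2.2). As $n\to\infty$ and $y_1,y_2\to0$, the equation at $z=y+d$ tends to
$$d=F+\frac{16}{F+1}.$$
This has a simple root in $\mathbb C^+$ with $\Re F=(d-1)/2<1$.

Fix $n$ large. For small $y_1,y_2$ and for $z\in\mathbb C^+$ near $y+d$, the equation has a nearby root, which is $F(z)$ by Lemma 2.1. For small $u$, the large root $w$ is close to $F-1$ and lies in the open second quadrant. So (4.2) is bounded below by a positive constant. Integrate (4.1) and let $z\to y+d$. It follows that the transfer $(2\delta,0)\to(\delta,\delta)$ strictly decreases the tail at $y+d$ when $\delta$ is small. ∎

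## 5. Entropy: proof of Theorem 1.10

Let $\mathbb D=\{g\in\mathbb C^-:|g|<\frac12\}$ and
$$K_{\mathbf y}(g)=\frac1g+\sum_tR_{y_t}(g).$$

**Proposition 5.1.** For $\mathbf y\in\mathcal V$, we have $G(\mathbb C^+)\subset\mathbb D$. For $\psi=\psi_*$ or $\psi_\tau$,
$$\mathcal N_\psi(g)=\psi\big(\Im K_{\mathbf y}(g)\big)\mathbf 1_{\mathbb D}(g).$$

*Proof.* By (2.3) and Lemma 2.2, $(1+|F|)^2>\sum_tv_t\ge9$, so $|F|>2$. Hence the two roots of (2.1) never have equal moduli. Each $w_t$ is the large root near $\mathrm i\infty$, and therefore on all of $\mathbb C^+$. Now (2.2) reads $z=K_{\mathbf y}(G(z))$.

Conversely, if $g\in\mathbb D$ and $\Im K_{\mathbf y}(g)>0$, then $G(K_{\mathbf y}(g))=g$ by Lemma 2.1. ∎

**Lemma 5.2.** For $g\in\mathbb D$, the function $r(u)=\Im R_u(g)$ is convex on $[0,1]$. If $\Re g\ge0$ and $u\le\frac12$, then $r(u)\le r(1-u)$.

*Proof.* Write $c=\cos\alpha$ with $\alpha\in[0,\pi]$, and let $f(g)=g(1-2cg+g^2)^{-3/2}$. We have $\Re\frac\zeta{1-\zeta}>-\frac13$ for $|\zeta|<\frac12$. Therefore
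$$\Re\frac{gf'(g)}{f(g)}=1+\frac32\sum_\pm\Re\frac{e^{\pm\mathrm i\alpha}g}{1-e^{\pm\mathrm i\alpha}g}>0,\qquad|g|<\tfrac12 .$$
So along each lower semicircle, $\arg f$ increases strictly from $-\pi$ to $0$. By (2.4), $r''=-2\Im f>0$.

For the second assertion we may assume $u>0$. Recall that $r(u)=-\theta\,\Im F$ with $\theta\le\frac12$. From (2.1) we get $F-e^{\pm\mathrm i\alpha}=(w\mp\mathrm i\sqrt v)^2/w$, whence
$$\theta(1-\theta)=\frac{4v}{\big(|F-e^{\mathrm i\alpha}|+|F-e^{-\mathrm i\alpha}|\big)^2}.$$
Replacing $u$ by $1-u$ preserves $v$ and reflects $e^{\pm\mathrm i\alpha}$ into the left half-plane. Since $\Re F\ge0$, this cannot increase $\theta$. ∎

*Proof of (i).* By Proposition 5.1 and Lemma 5.2, the map $\mathbf y\mapsto\mathcal N_\psi(g)$ is convex on $\mathcal V$ for every $g$. The assertions about $\mathcal E_\Phi$ and $\chi$ now follow from Lemma 2.3.

The density $\rho_{\mathbf y}$ is supported in $[0,k]$ and is at most $1/(2\pi)$. A continuous convex $\varphi$ can be uniformly approximated on $[0,1/(2\pi)]$ by smooth convex functions vanishing at $0$. This gives the last assertion.

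*Proof of (ii).* Here the weights in (2.5) and (2.6) are invariant under $g\mapsto-\bar g$. Fix $g\in\mathbb D$ with $\Re g\ge0$, and put
$$a=\Im K_{\mathbf y}(g),\qquad a^*=\Im K_{\mathbf y}(-\bar g).$$
It suffices to show that $\psi(a)+\psi(a^*)$ is nonincreasing in $y_t$ for every smooth convex nondecreasing $\psi$.

By (2.4), $\Im R_u(-\bar g)=r(1-u)$, so Lemma 5.2 gives $a\le a^*$. For $y_t<\frac12$, it also gives $r'(y_t)\le r'(1-y_t)$ and $r'(1-y_t)\ge0$. The derivative in $y_t$ is therefore
$$\psi'(a)r'(y_t)-\psi'(a^*)r'(1-y_t)\le\big(\psi'(a)-\psi'(a^*)\big)r'(1-y_t)\le0 .$$

*Proof of (iii).* Fix $\lambda\in(4,9)$ and take $\mathbf y=(\lambda/k,\dots,\lambda/k)$. As $k\to\infty$, the variance tends to $\lambda$, and
$$\Im K_{\mathbf y}(g)\to|\Im g|\big(|g|^{-2}-\lambda|1-g|^{-2}\big).$$
The limit is positive for $g\in\mathbb C^-$ near $-\frac12$.

At $u=0$ we have $\partial_u^2R_u=-2g/(1-g)^3$. The derivative of this function is positive on $(-1,-\frac12)$, so its imaginary part is negative just below that interval. Choose a closed disc $B\subset\mathbb C^-$ near $-\frac12$ on which both strict inequalities hold.

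Take $k$ large and parameters close to $\mathbf y$. Then $G$ is bounded, by Lemma 2.2. On $B$, each large root has weight less than the sum of the other large-root weights, so (2.3) excludes small roots. Hence $\mathcal N_{\psi_*}=\Im K$ on $B$, and this is strictly concave in the parameters. Now apply (2.5) to
$$\Phi(g)=\int\log\Big|\frac{g-\zeta}{g-\bar\zeta}\Big|\,b(\zeta)\,dA(\zeta),$$
where $b\ge0$ is smooth, nonzero and supported in $B$. ∎

## 6. The counterexample: proof of Theorem 1.11

For $0<\varepsilon<1$ and $n,m\ge2$, let
$$\mathbf y^{n,m}=\Big(\tfrac12,\ \underbrace{\tfrac1{2n},\dots,\tfrac1{2n}}_{n},\ \underbrace{1-\tfrac\varepsilon m,\dots,1-\tfrac\varepsilon m}_{m}\Big).$$
Appending $m$ ones to this vector only translates the measure, and produces a vector that majorizes $\mathbf y^{n,2m}$. So it suffices to find parameters with $-\infty<\chi(\mathbf y^{n,2m})<\chi(\mathbf y^{n,m})$.

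Let $\nu=\mathrm{Ber}(\frac12)\boxplus\mathrm{MP}_{1/2}$, with Cauchy transform $G_\nu$. For $F=1/g$, put $w_\pm=\frac12(F\pm\sqrt{F^2+1})$ and
$$z_\pm(g)=w_\pm+1+\frac1{2(F-1)}. \tag{6.1}$$
We claim:

(∗) For $g\in\mathbb C^-$, the solutions $z\in\mathbb C^+$ of $G_\nu(z)=g$ are those points $z_\pm(g)$ that lie in $\mathbb C^+$.

By (2.3), a repeated parameter can never use its small root. Lemma 2.1 therefore gives the analogous statement for $(\frac12,\frac1{2n},\dots,\frac1{2n})$, with the points $w_\pm+\frac12+nR_{1/(2n)}(g)$. As $n\to\infty$, the Cauchy transforms converge to $G_\nu$ and $nR_{1/(2n)}(g)\to\frac1{2(1-g)}$, both locally uniformly. This proves (∗).

Eliminating $w_\pm$ from (6.1) shows that $G_\nu(z)$ is a root of
$$4z(z-1)(g^3-2g^2)+(4z^2-3)g-4(z-1)=0. \tag{6.2}$$
In particular, $G_\nu$ is bounded away from $z=0$ and $z=1$. Near $F=0$ we have $z_-=-\frac34F^2+O(F^3)$ and $z_+=1-\frac14F^2+O(F^3)$. So by (∗), near $0$ and $1$ respectively,
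$$G_\nu^2=-\frac3{4z}+O(|z|^{-1/2}),\qquad G_\nu^2=-\frac1{4(z-1)}+O(|z-1|^{-1/2}). \tag{6.3}$$
Thus $\nu$ has a density.

At $g=-1$, the functions $z_\pm$ take the values $x_\pm=(1\pm2\sqrt2)/4$, and
$$\frac{dz_\pm}{dF}=a_\pm:=\frac38\mp\frac{\sqrt2}4>0 .$$
By (∗), $G_\nu$ is analytic near $x_\pm$ and real on the real axis there, with
$$G_\nu(x_\pm)=-1,\qquad G_\nu'(x_\pm)=-1/a_\pm,\qquad a_++a_-=\tfrac34. \tag{6.4}$$

Set $h(g)=g^2/(1+g)^2$ and
$$J_\varepsilon=\int_{\mathbb C^-}\sum_\pm\Big(\Im z_\pm(g)-\varepsilon\,\Im\frac1{1+g}\Big)_+\Im h'(g)\,dA(g).$$
The next two lemmas are proved in Appendix B.

**Lemma 6.1.** The entropies $\chi(\mathbf y^{n,m})$ are finite, and
$$\lim_{m\to\infty}\lim_{n\to\infty}m\big[\chi(\mathbf y^{n,m})-\chi(\mathbf y^{n,2m})\big]=\frac{\varepsilon^2}\pi J_\varepsilon .$$

**Lemma 6.2.** We have
$$\lim_{\varepsilon\downarrow0}J_\varepsilon=\frac\pi2\Big(\int\Re h(G_\nu)\,d\nu-\frac38\Big),$$
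where $G_\nu$ denotes its boundary values.

*Proof of Theorem 1.11.* It remains to prove that $\int\Re h(G_\nu)\,d\nu>\frac38$.

The roots of (6.2) have sum $2$ and product $1/z$. Where the density of $\nu$ is positive, they are $G_\nu$, $\overline{G_\nu}$ and a real root $g_3$. Since $\nu$ is supported in $[0,\infty)$,
$$g_3=2-2\Re G_\nu=\frac1{x|G_\nu|^2}>0 .$$
Also $g_3\ne1$, because the left side of (6.2) equals $1$ at $g=1$.

Apply Cauchy's theorem to $G_\nu^2$ in $\mathbb C^+$, with indentations at $0$ and $1$. By (6.3), $\int\Im (G_\nu^2)\,dx=-\pi$. This says that $\int\Re G_\nu\,d\nu=\frac12$, so
$$\int g_3\,d\nu=1. \tag{6.5}$$

Let $S(z)$ be the sum of $h$ over the three roots of (6.2). This is a rational function. The roots tend to $0,1,1$ at infinity, so $S(\infty)=\frac12$. Its only poles are $x_\pm$. Since $x_+\ne x_-$, exactly one root equals $-1$ at each pole, and by (6.4) that root is $G_\nu$.

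Use the residue theorem and change variables to $F$, noting that $z_++z_-=F+2+(F-1)^{-1}$. We obtain
$$\int S\,d\nu=\frac12-\sum_\pm\operatorname*{Res}_{z=x_\pm}h(G_\nu)G_\nu=\frac12-\operatorname*{Res}_{F=-1}\frac{1-(F-1)^{-2}}{F(F+1)^2}=1 .$$

On the support, $S=2\Re h(G_\nu)+h(g_3)$. Together with (6.5), this yields
$$\int\Re h(G_\nu)\,d\nu-\frac38=\frac12\int\Big(\frac{g_3}4-h(g_3)\Big)d\nu=\frac18\int g_3\Big(\frac{1-g_3}{1+g_3}\Big)^2d\nu>0 .$$
The theorem follows by choosing $\varepsilon$ small, then $m$ large, and then $n$ large. ∎

## Appendix A. Proofs of the lemmas in Section 2

*Proof of Lemma 2.1.* Existence follows from Proposition 1.3. Uniqueness is an elementary case of the fixed point approach to subordination [5]. Eliminating $F$ from (2.2) gives
$$w_t=z-y-c_t-\sum_{s\ne t}\frac{v_s}{w_s},\qquad\Im w_t=\Im z+\sum_{s\ne t}\frac{v_s\Im w_s}{|w_s|^2}.$$
In particular, $w_t=z+O(1)$ for $\Im z\ge1$.

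Given two solutions $w,\tilde w$, put $b_t=(\Im w_t\,\Im\tilde w_t)^{1/2}$. Subtraction and the Cauchy–Schwarz inequality give
$$w_t-\tilde w_t=\sum_{s\ne t}\frac{v_s}{w_s\tilde w_s}(w_s-\tilde w_s),\qquad\sum_{s\ne t}\frac{v_sb_s}{|w_s\tilde w_s|}<b_t .$$
Choosing $t$ to maximize $|w_t-\tilde w_t|/b_t$ shows that $w=\tilde w$. The same argument with $\tilde w=w$ shows that the linearized system is invertible. Smoothness then follows from the implicit function theorem. ∎

*Proof of Lemma 2.2.* Equation (2.1) is equivalent to
$$\frac1F=\frac u{w-u}+\frac{1-u}{w+1-u}.$$
Hence $|w|\le\bar u+|F|$, where $\bar u=\max(u,1-u)$. Since $v+\bar u^2=\bar u$, we get
$$v+|w|^2\le\bar u+2\bar u|F|+|F|^2.$$
Both bounds follow from $\frac12\le\bar u\le1$. ∎

*Proof of Lemma 2.3.* Let $\Phi$ be $C^2$ and subharmonic in $\mathbb C^-$, with $\Phi(0)=0$ and $\nabla\Phi(0)=0$. Put $I(\eta)=\int\Phi(G(x+\mathrm i\eta))\,dx$. Then
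$$I''(\eta)=\int(\Delta\Phi)(G)\,|G'|^2\,dx,$$
while $I=O(\eta^{-1})$ and $I'=O(\eta^{-2})$ at infinity. Therefore
$$I(\eta)=\int_{\mathbb C^+}(\Im z-\eta)_+\,(\Delta\Phi)(G)\,|G'|^2\,dA(z). \tag{A.1}$$

Any $\Phi\in\mathcal C$ has this form after subtracting a multiple of $\Im g$, and $\int\Im G\,dx=-\pi$. Let $\eta\downarrow0$ in (A.1), using dominated convergence on the left and monotone convergence on the right. The substitution $g=G(z)$ then gives (2.5).

For $\Phi(g)=|g|^2$, a residue calculation shows that $I=\pi\ell'$, where
$$\ell(\eta)=\iint\log|x-x'+2\mathrm i\eta|\,\mu_{\mathbf y}(dx)\mu_{\mathbf y}(dx').$$
We have $\ell(0+)=\chi(\mathbf y)$ and $\ell(\tau)-\log2\tau\to0$. Integrating (A.1) over $0<\eta<\tau$ gives (2.6). ∎

## Appendix B. Proofs of the lemmas in Section 6

*Proof of Lemma 6.1.* For $\mathbf y^{n,m}$ we have $\sum_t\min(y_t,1-y_t)=1+\varepsilon$. By (2.3) and Lemma 2.2, $|G|\le C_\varepsilon$ uniformly in $n$ and $m$. So $\chi$ is finite.

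As in (∗), the preimages of $g$ are those points
$$z_\pm^{n,m}=w_\pm+\tfrac12+nR_{1/(2n)}(g)+mR_{1-\varepsilon/m}(g)$$
that lie in $\mathbb C^+$. By (2.3), their imaginary parts are at most $1/|g|$. Near $g=0$, the imaginary parts for $m$ and $2m$ differ by $O(|g|)$. Since $\psi_\tau'(a)\le a_+$ and $\psi_\tau(a)\to a_+^2/2$, dominated convergence in (2.6) gives
$$\chi(\mathbf y^{n,m})-\chi(\mathbf y^{n,2m})=\frac2\pi\int_{\mathbb C^-}\sum_\pm\Big[(\Im z_\pm^{n,2m})_+^2-(\Im z_\pm^{n,m})_+^2\Big]dA .$$
The same bounds allow $n\to\infty$. This replaces $z_\pm^{n,m}$ by $z_\pm+mR_{1-\varepsilon/m}$.

Every root of (2.1) satisfies $|w|\le|F-c|+\sqrt v$. Consequently, if $|F+1|\le\sqrt\varepsilon/2$ and $m$ is large, the last $m$ weights sum to more than $1$, and the integrand vanishes. On the rest of $\{|g|\le C_\varepsilon\}$, formula (2.4) gives, uniformly,
$$m\,\Im R_{1-\varepsilon/m}(g)=-\varepsilon\,\Im\frac1{1+g}-\frac{\varepsilon^2}{2m}\Im h'(g)+O\Big(\frac{|g|}{m^2}\Big).$$
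After multiplication by $m$, the integrand stays bounded. It converges to $\varepsilon^2/2$ times the integrand of $J_\varepsilon$. ∎

*Proof of Lemma 6.2.* The integrand of $J_\varepsilon$ is at most $2|h'(g)|/|g|=4|1+g|^{-3}$ in absolute value. So dominated convergence applies away from $g=-1$.

Near that point, write $1+g=re^{-\mathrm i\phi}$. Uniformly in $\varepsilon\ge0$,
$$\Big(\Im z_\pm-\varepsilon\,\Im\frac1{1+g}\Big)_+=r\sin\phi\,\Big(a_\pm-\frac\varepsilon{r^2}\Big)_++O(r^2),\qquad\Im h'=-\frac{2\sin3\phi}{r^3}+O(r^{-2}).$$
Since $\int_0^\pi\sin\phi\sin3\phi\,d\phi=0$, the half-disc $r<\delta$ contributes $O(\delta)$, uniformly in $\varepsilon$. Hence $J_\varepsilon\to J_0$, where $J_0$ is taken as a principal value at $-1$.

Let $f=\Re h(G_\nu)\,\Im G_\nu$, so that $\Delta f=-2\,\Im h'(G_\nu)\,|G_\nu'|^2$. By (∗),
$$-2J_0=\mathrm{p.v.}\int_{\mathbb C^+}\Im z\;\Delta f\,dA(z),$$
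where half-discs are removed at $x_\pm$. Replacing the preimages of half-discs by exact half-discs of radius of order $\delta$ changes the integral by only $O(\delta)$.

Now apply Green's formula. The real axis contributes $\int f\,dx=-\pi\int\Re h(G_\nu)\,d\nu$. Arcs about the finitely many branch points contribute nothing in the limit, because $f=O(r^{-1/2})$ and $\nabla f=O(r^{-3/2})$ there. The arc at infinity also contributes nothing, because $f=O(|z|^{-3})$ and $\nabla f=O(|z|^{-4})$.

At $z=x_\pm+re^{\mathrm i\phi}$, (6.4) gives $f=-a_\pm r^{-1}\cos2\phi\sin\phi+O(1)$, and this expansion may be differentiated. The arc about $x_\pm$ therefore contributes
$$-2a_\pm\int_0^\pi\cos2\phi\,\sin^2\phi\,d\phi=\frac{\pi a_\pm}2 .$$
Since $a_++a_-=\frac34$, we conclude that $-2J_0=-\pi\int\Re h(G_\nu)\,d\nu+\frac{3\pi}8$. ∎
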